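# Alternate direction iterative methods for saddle point systems with three or more directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Cui and Zhang combined the dimensional splitting of a saddle point matrix having two velocity blocks with singular diagonal shifts. We ask what becomes of this iteration when there are three blocks. Let the leading matrix $A$ be block diagonal with positive definite symmetric part $H$, and let the constraint matrix $B$ have full row rank. We prove that the three-direction iteration with parameter $\alpha$ converges for all such systems with $BH^{-1}B^T\preceq LI$ if and only if $\alpha>L$. We also find the exact worst-case threshold for the underlying recurrence with any number $d\ge3$ of blocks and any strongly stable multistep pressure update. Replacing the latest pressure by an average of those that are $d-1$ and $d$ steps old removes the restriction without extra solves. For the best parameter, this improves the worst-case spectral radius from $1-\Theta(\kappa^{-1})$ to $1-\Theta(\kappa^{-1/2})$. Here $\kappa$ measures the conditioning of $BH^{-1}B^T$ and the nonsymmetry of $A$, and the constants depend on $d$ and the averaging weights.

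**MSC:** 65F10; 65N22

**Keywords:** Alternate direction iterative method; Saddle point system; Dimensional splitting; Convergence threshold

## 1 Introduction

We study the real linear system

$$\mathscr Az:=\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}=:b \tag{1}$$

under the following standing assumptions:

- $A=\operatorname{diag}(A_1,\dots,A_d)$ and $B=[B_1,\dots,B_d]$, with $A_j\in\mathbb R^{n_j\times n_j}$ and $B_j\in\mathbb R^{m\times n_j}$;
- $H=(A+A^T)/2$ is positive definite;
- $\operatorname{rank}B=m$, with no rank condition on the individual $B_j$.

In incompressible flow, $x_1,\dots,x_d$ are the velocity components and $y$ is the pressure; see [1] for other applications. We describe a system by constants $0<\mu\le L$ and $\omega\ge1$ such that

$$\mu I\preceq BH^{-1}B^T\preceq LI,\qquad \|H^{-1/2}AH^{-1/2}\|_2\le\omega, \tag{2}$$

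and we put $\kappa=\omega^2L/\mu$.

The dimensional splitting of Benzi and Guo [2] is $\mathscr A=\mathscr A_1+\dots+\mathscr A_d$, where $\mathscr A_j$ retains the blocks $A_j$, $B_j^T$, $-B_j$ and is zero elsewhere. For $d=2$, Luo, Cui and Zhang [3] alternate between $\mathscr A_1$ and $\mathscr A_2$ with the shifts

$$\mathscr D_1=\operatorname{diag}(0,\alpha I,\tfrac\alpha2I),\qquad \mathscr D_2=\operatorname{diag}(\alpha I,0,\tfrac\alpha2I), \tag{3}$$

and obtain convergence for $0<\alpha\le2\lambda_{\min}(H)$. Shifts with vanishing blocks had appeared in the method of Gander, Niu and Xu [4], who used Fourier analysis. Factorized preconditioners of a related form are studied in [5, 6], with parameter estimates for three-dimensional problems in [6].

Does the iteration of [3] still converge with three directions? We show that it then reduces to a recurrence that updates the pressure after every block solve. For symmetric $A$, this is the cyclic incremental aggregated augmented Lagrangian method of Bertsekas [7], who proved linear convergence for sufficiently small step sizes. Without strong convexity, direct multi-block extensions of this kind can diverge [8, 9]. To our knowledge the exact threshold has not been determined.

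We determine it for every $d\ge3$ and a whole family of pressure updates (Theorems 1 and 2). We then find updates with threshold zero and the least memory possible in this family (Theorem 3). We compute the resulting worst-case convergence factors up to constants (Theorem 4), and extend the threshold to continuous strongly monotone blocks (Theorem 5).

Other unconditionally convergent splittings for many operators are known [10–13]. The point of Theorems 3 and 4 is that a delay in the pressure suffices, and that it gives a square-root rate. The classical square-root rates [14, 15] concern two operators, one of them strongly monotone, which here would require a single $B_j$ to have full row rank.

Our proofs use the root-of-unity substitution from the theory of cyclic matrices [16] and positive real functions as in Dahlquist's stability theory [17]. Theorem 5 uses a frequency-domain argument of the type in [18].

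Section 2 defines the methods and Section 3 analyses them. Section 4 gives an example, and Section 5 concludes.

## 2 The ADI methods

In (3), $\mathscr D_j$ vanishes on the $j$th velocity block, equals $\alpha I$ on the other, and the shifts sum to a multiple of the identity. For $d=3$ the same requirements give

$$\mathscr D_1=\operatorname{diag}(0,\alpha I,\alpha I,\beta I),\quad \mathscr D_2=\operatorname{diag}(\alpha I,0,\alpha I,\beta I),\quad \mathscr D_3=\operatorname{diag}(\alpha I,\alpha I,0,\beta I),$$

with $\alpha>0$ and $\beta=2\alpha/3$. The three-direction scheme is

$$(\mathscr D_j+\mathscr A_j)z^{(k)}=\Big(\mathscr D_j-\sum_{i\ne j}\mathscr A_i\Big)z^{(k-1)}+b,\qquad j\equiv k\pmod 3. \tag{4}$$

The zero blocks matter. If every $\mathscr D_j$ were $\alpha I$, an eigenvector of $A_1$ in $\ker B_1$ with eigenvalue $t\alpha$ would be multiplied by $(1-t)^2/(1+t)$ in each sweep. This exceeds $1$ for $t>3$, so no condition involving only $\alpha$ and $L$ could ensure convergence.

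We embed (4) in a larger family. From now on $d\ge3$, and the indices of $A_k,B_k,f_k$ are read modulo $d$. A real polynomial

$$c(\zeta)=c_0+c_1\zeta+\dots+c_r\zeta^r,\qquad c_0=1,$$

is a *strongly stable rule* if its only zero in $|\zeta|\le1$ is a simple zero at $1$. Given such a rule, $\beta>0$ and starting values, compute for $k=1,2,\dots$

$$\begin{cases}A_ku_k+B_k^Ty_k=f_k,\\[2pt] \displaystyle\beta\sum_{j=0}^rc_jy_{k-j}=\sum_{j=0}^{d-1}B_{k-j}u_{k-j}+g.\end{cases} \tag{5}$$

Here $u_k$ approximates the velocity block with index $k$ modulo $d$. Whatever the rule, a step is one solve with the positive definite matrix

$$\begin{bmatrix}A_k&B_k^T\\-B_k&\beta I\end{bmatrix}.$$

We call $c(\zeta)=1-\zeta$ the *plain rule*, and

$$c(\zeta)=1-(1-\theta)\zeta^{d-1}-\theta\zeta^d,\qquad 0<\theta<1, \tag{6}$$

the *delayed rule*. The latter uses $(1-\theta)y_{k-d+1}+\theta y_{k-d}$ in place of $y_{k-1}$.

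A sweep of $d$ steps acts affinely on the last $d-1$ velocities and the last $r$ pressures. Let $\mathscr L$ be its iteration matrix. The method converges from all starting values exactly when $\rho(\mathscr L)<1$.

Put $s(\zeta)=1+\zeta+\dots+\zeta^{d-1}$ and $c(\zeta)=(1-\zeta)\tilde c(\zeta)$. Since $\tilde c(0)=1$ and $\tilde c$ has no zero in the closed unit disc, $\tilde c(1)>0$. Hence

$$K(\zeta):=\frac{s(\zeta)}{c(\zeta)}=a\,\frac{1+\zeta}{1-\zeta}+G(\zeta),\qquad a=\frac{d}{2\tilde c(1)}>0, \tag{7}$$

where $G$ has poles only at zeros of $\tilde c$. With $\varepsilon=e^{2\pi\mathrm i/d}$, $\zeta_l=\varepsilon^l\zeta$ and $t_+=\max\{t,0\}$, define

$$\Phi(\zeta)=\frac1d\sum_{l=0}^{d-1}\big(-\operatorname{Re}G(\zeta_l)\big)_+,\qquad \tau=\max_{|\zeta|=1}\Phi(\zeta). \tag{8}$$

For the plain rule we write $\tau=\tau_d$. Note that $\operatorname{Re}K=\operatorname{Re}G$ on the unit circle away from $1$.

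## 3 The convergence of the ADI methods

Replacing $x_j$ by $H_j^{1/2}x_j$, where $H=\operatorname{diag}(H_1,\dots,H_d)$, preserves the form of (5) and the spectrum of $\mathscr L$. When analysing (5) we therefore assume

$$H=I,\qquad \mu I\preceq BB^T\preceq LI,\qquad \|A\|\le\omega .$$

All norms are Euclidean. We begin with three lemmas.

**Lemma 1** *For $d=3$, the iteration matrix of a sweep of (4) has the same nonzero eigenvalues as the matrix $\mathscr L$ of the plain rule with $\beta=2\alpha/3$.*

*Proof* Take $b=0$. With $j\equiv k$, the block rows of (4) are

$$\begin{aligned}
&A_jx_j^{(k)}+B_j^Ty^{(k)}=0,\\
&x_i^{(k)}=x_i^{(k-1)}-\alpha^{-1}\big(A_ix_i^{(k-1)}+B_i^Ty^{(k-1)}\big)\qquad(i\ne j),\\
&\beta\big(y^{(k)}-y^{(k-1)}\big)=B_jx_j^{(k)}+\sum_{i\ne j}B_ix_i^{(k-1)}.
\end{aligned}$$

Consider a solution defined for all $k\in\mathbb Z$, and put $u_k=x_j^{(k)}$ and $y_k=y^{(k)}$. The first two rows give $x_j^{(k+1)}=u_k$. The sum in the third row is thus $B_{k-1}u_{k-1}+B_{k-2}u_{k-2}$, and (5) holds.

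Conversely, given a two-sided solution of (5), let $z^{(k)}$ have pressure $y_k$ and velocity blocks

$$u_k,\qquad u_{k-1},\qquad u_{k-2}-\alpha^{-1}\big(A_{k-2}u_{k-2}+B_{k-2}^Ty_{k-1}\big)$$

in positions $k,k-1,k-2$ modulo $3$. This solves (4), and the two constructions are mutually inverse. For either scheme, $\lambda\ne0$ is an eigenvalue exactly when some nonzero two-sided complex solution is multiplied by $\lambda$ under $k\mapsto k+3$. ∎

**Lemma 2** *For a strongly stable rule, $1$ is not an eigenvalue of $\mathscr L$. Let $\Omega=\operatorname{diag}(\varepsilon I,\varepsilon^2I,\dots,\varepsilon^dI)$, and let $\zeta\ne0$ satisfy $c(\zeta_l)\neq0$ for all $l$. Then $\zeta^{-d}$ is an eigenvalue of $\mathscr L$ if and only if some complex unit vector $x$ satisfies*

$$\beta Ax=-\frac1d\sum_{l=0}^{d-1}K(\zeta_l)\,\Omega^{-l}B^Tv_l,\qquad v_l=B\Omega^lx. \tag{9}$$

*In that case*

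$$\beta\le L\Phi(\zeta)+\frac ad\big(|\zeta|^2-1\big)\sum_{l=0}^{d-1}\frac{\|v_l\|^2}{|1-\zeta_l|^2}. \tag{10}$$

*Proof* For any $\zeta\neq0$, eigenvectors for $\zeta^{-d}$ correspond to nonzero two-sided solutions of the homogeneous recurrence with $(u_{k+d},y_{k+d})=\zeta^{-d}(u_k,y_k)$. Write $u_k=\zeta^{-k}x_k$ with $x_k$ periodic, and put $x=(x_1,\dots,x_d)$. Discrete Fourier inversion gives

$$B_ku_k=\frac1d\sum_l\zeta_l^{-k}v_l,\qquad y_k=\sum_l\zeta_l^{-k}p_l$$

for unique vectors $p_l$. The recurrence is therefore equivalent to

$$Ax=-\sum_l\Omega^{-l}B^Tp_l,\qquad d\beta\,c(\zeta_l)p_l=s(\zeta_l)v_l\quad(0\le l<d).$$

If $\zeta=1$, the second equation gives $v_0=0$ and $p_l=0$ for $l\ne0$. Then $x^*Ax=-v_0^*p_0=0$, so $x=0$. Thus $B^Tp_0=0$ and $p_0=0$, which shows that $1$ is not an eigenvalue.

If no $c(\zeta_l)$ vanishes, eliminating the $p_l$ gives (9), and the solution is nonzero exactly when $x\ne0$. Multiplying (9) by $x^*$ and taking real parts yields

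$$\beta=-\frac1d\sum_l\operatorname{Re}K(\zeta_l)\,\|v_l\|^2 .$$

Now (10) follows from (7), the bound $\|v_l\|^2\le L$, and the identity $\operatorname{Re}\frac{1+\zeta}{1-\zeta}=\frac{1-|\zeta|^2}{|1-\zeta|^2}$. ∎

**Lemma 3** *For the plain rule, put $V(\zeta)=|1+\zeta+\dots+\zeta^{d-2}|^2$. Then*

$$\tau_d=\frac{d-2}2+\max_{|\zeta|=1}\frac1{2d}\sum_{l=0}^{d-1}\big(1-V(\zeta_l)\big)_+, \tag{11}$$

*and the maximum is attained at a point with $\zeta^d\ne1$. Moreover,*

$$\tau_3=\frac23,\qquad\tau_4=\frac{1+\sqrt2}2,\qquad\Big|\tau_d-\frac{d-1}2+\frac1\pi\Big|\le\frac1d .$$

*Proof* Here $K(\zeta)=(1-\zeta^d)/(1-\zeta)^2$. For $\zeta=e^{2\mathrm it}\ne1$,

$$-\operatorname{Re}G(\zeta)=\frac{\sin(dt)\sin((d-2)t)}{2\sin^2t}=\frac{\sin^2((d-1)t)-\sin^2t}{2\sin^2t}=\frac{V(\zeta)-1}2 .$$

The outer equality extends to $\zeta=1$ by continuity. By the discrete Parseval identity, the mean of the $V(\zeta_l)$ is $d-1$. Using $t_+=t+(-t)_+$ gives (11). The sum in (11) vanishes when $\zeta^d=1$ and is positive at a zero of $V$, so the maximum is attained with $\zeta^d\neq1$.

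For $d=3$, $1-V(\zeta)=-1-2\operatorname{Re}\zeta$. This is positive at no more than one $\zeta_l$ and has maximum $1$. Hence $\tau_3=\frac12+\frac16$.

For $d=4$, $1-V(\zeta)=-4\operatorname{Re}\zeta\,(1+\operatorname{Re}\zeta)$. The four real parts are $\pm p,\pm q$ with $p,q\ge0$ and $p^2+q^2=1$. The sum is $4(p+q-1)$, whose maximum is $4(\sqrt2-1)$.

For general $d$, write $\zeta^d=e^{2\mathrm i\psi}$ with $0<\psi<\pi$. The points $\zeta_l$ are the numbers $e^{2\mathrm it_l}$ with $t_l=(\psi+\pi l)/d$, and the sum in (11) is $\sum_lq_\psi(t_l)$, where

$$q_\psi(t)=\big(1-(\sin\psi\cot t-\cos\psi)^2\big)_+ .$$

On $(0,\pi)$ this function is unimodal, has total variation $2$, and is supported on $[\psi/2,(\psi+\pi)/2]$. Its integral is

$$J(\psi)=\pi\sin^2\psi-2\sin\psi+2\sin\psi\cos\psi\,\log\cot(\psi/2).$$

Comparing the Riemann sum with the integral gives

$$\Big|\frac1{2d}\sum_lq_\psi(t_l)-\frac{J(\psi)}{2\pi}\Big|\le\frac1d .$$

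It remains to show that $\max J=J(\pi/2)=\pi-2$. For $\psi\neq\pi/2$, write $\sin\psi=\frac{1-T^2}{1+T^2}$ and $\cos\psi=\frac{2T}{1+T^2}$ with $0<|T|<1$. Then

$$J(\psi)-(\pi-2)=\cos^2\psi\,\Big[1+T^2+2(1-T^2)\frac{\operatorname{artanh}T}{T}-\pi\Big].$$

Since

$$(1-T^2)\frac{\operatorname{artanh}T}T=1-\sum_{n\ge1}\frac{2T^{2n}}{4n^2-1}\le1-\frac23T^2,$$

the bracket is at most $3-\pi<0$. ∎

**Theorem 1** *Let $c$ be a strongly stable rule, and let $\tau$ be given by (8).*

(i) *If $\beta>\tau L$, then $\rho(\mathscr L)<1$ for every system (1) with $BH^{-1}B^T\preceq LI$.*

(ii) *If $0<\beta<\tau L$, then $\rho(\mathscr L)>1$ for some system (1), possibly with nonsymmetric $A$, that has $BH^{-1}B^T=LI$.*

*Proof* (i) The function $\Phi$ is the maximum of the harmonic functions $-\frac1d\sum_{l\in\Lambda}\operatorname{Re}G(\zeta_l)$ over subsets $\Lambda\subseteq\{0,\dots,d-1\}$. By the maximum principle, $\Phi\le\tau$ on the closed unit disc. An eigenvalue of modulus at least $1$ has the form $\zeta^{-d}$ with $0<|\zeta|\le1$, and $\zeta^d\ne1$ by Lemma 2. Thus no $c(\zeta_l)$ vanishes, and (10) gives $\beta\le\tau L$, a contradiction.

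(ii) By continuity there is $\xi$ with $|\xi|=1$, $\xi^d\ne1$ and $\Phi(\xi)>\beta/L$. Let $\Lambda=\{l:\operatorname{Re}K(\varepsilon^l\xi)<0\}$. The function

$$t\longmapsto-\frac1d\sum_{l\in\Lambda}\operatorname{Re}K(t\varepsilon^l\xi)$$

is continuous on $[0,1]$. It is negative at $0$, since $K(0)=1$, and equals $\Phi(\xi)$ at $1$. Choose $t\in(0,1)$ where it equals $\beta/L$, and put $\zeta=t\xi$.

Consider the complex system with $B^*$ in place of $B^T$ and with

$$A_j=-\frac{L}{d\beta}\sum_{l\in\Lambda}K(\zeta_l)\in\mathbb C,\qquad B_j=\sqrt{L/d}\,\big(\varepsilon^{-jl}\big)_{l\in\Lambda}\in\mathbb C^{|\Lambda|\times1}.$$

Then $\operatorname{Re}A_j=1$ and $BB^*=LI$. Substitution shows that

$$u_k=\zeta^{-k},\qquad y_k=\beta^{-1}\sqrt{L/d}\,\big(K(\zeta_l)\zeta_l^{-k}\big)_{l\in\Lambda}$$

solves the homogeneous recurrence (5). Identifying $\mathbb C$ with $\mathbb R^2$ gives a real system with $H=I$ and $BB^T=LI$ for which the error grows exponentially. ∎

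**Theorem 2** *The plain rule converges for every system (1) with $BH^{-1}B^T\preceq LI$ if and only if $\beta>\tau_dL$. In particular, the three-direction scheme (4) converges for every such system with $d=3$ if and only if*

$$\alpha>L .$$

*Proof* By Theorem 1, only the case $\beta=\tau_dL$ remains. By Lemma 3 we can choose $\xi$ with $\xi^d\ne1$ and $\Phi(\xi)=\beta/L$. The construction in Theorem 1(ii) then works with $t=1$ and gives an error that does not decay. The statement about (4) follows from Lemma 1, since $\beta=2\alpha/3$ and $\tau_3=2/3$. ∎

By Theorem 1, a strongly stable rule converges for all systems and all $\beta>0$ exactly when $\tau=0$.

**Theorem 3** *Let $d\ge3$.*

(i) *The delayed rule (6) is strongly stable and has $\tau=0$.*

(ii) *Every strongly stable rule with $\tau=0$ has degree at least $d$.*

(iii) *For $d=3$, the delayed rules are the only strongly stable rules of degree $3$ with $\tau=0$.*

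*Proof* The condition $\tau=0$ means that $\operatorname{Re}(c\bar s)\ge0$ on the unit circle. There $\bar s=\zeta^{1-d}s$, so

$$2\operatorname{Re}(c\bar s)=\zeta^{1-d}s(\zeta)P(\zeta),\qquad P(\zeta)=c(\zeta)+\zeta^{d-1}c(1/\zeta). \tag{12}$$

(i) A zero of (6) in the closed unit disc must satisfy $\zeta^{d-1}=\zeta^d=1$, so it equals $1$. It is simple because $c'(1)=1-d-\theta$. Next, write

$$c=(1-\theta)(1-\zeta^{d-1})+\theta(1-\zeta)s .$$

The first term contributes zero to $P$. Hence $\operatorname{Re}(c\bar s)=\theta|s|^2(1-\operatorname{Re}\zeta)\ge0$.

(ii) If $\tau=0$, the function (12) is nonnegative on the circle, so its zeros there are at least double. It vanishes at every $d$th root of unity. The zeros of $s$ are simple and $s(1)\neq0$. Therefore $P$ vanishes at $\varepsilon,\dots,\varepsilon^{d-1}$ and has at least a double zero at $1$.

If $\deg c\le d-1$, then $P$ is a polynomial of degree at most $d-1$, and so $P=0$. It follows that $c$ has degree $d-1$ and leading coefficient $-1$. The product of its zeros then has modulus $1$. This is impossible, since one zero is $1$ and the other $d-2\ge1$ lie outside the closed disc.

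(iii) The zeros found in (ii) determine the quartic $\zeta P$:

$$c_3+(1+c_2)\zeta+2c_1\zeta^2+(1+c_2)\zeta^3+c_3\zeta^4=c_3(1-\zeta)(1-\zeta^3).$$

With $\theta=-c_3$, this gives $c_1=0$ and $c_2=\theta-1$. Thus $c=(1-\zeta)(1+\zeta+\theta\zeta^2)$. This is strongly stable exactly when both zeros of $t^2+t+\theta$ lie in the open unit disc, that is, when $0<\theta<1$. ∎

Let $\rho_*(\beta)$ be the supremum of $\rho(\mathscr L)$ over all systems satisfying (2), of any size. Below, $\asymp$ denotes equality up to positive factors depending only on $d$ and the rule.

**Theorem 4** *Let $c$ be a strongly stable rule and put $M=L+\beta^2\omega^2/\mu$. There are constants $\gamma,\Gamma>0$, depending only on $d$ and $c$, such that*

$$\gamma\,\frac{\beta-\tau L}{M}\le1-\rho_*(\beta)\le\Gamma\,\frac\beta M . \tag{13}$$

*The left inequality holds for $\beta>\tau L$, and the right one for all $\beta>0$. Moreover:*

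(i) *For the plain rule, $\sup_{\beta>0}(1-\rho_*(\beta))\asymp\kappa^{-1}$, and $\beta=2\tau_dL$ attains this order.*

(ii) *If $\tau=0$, in particular for the delayed rule, $\sup_{\beta>0}(1-\rho_*(\beta))\asymp\kappa^{-1/2}$, and $\beta=\sqrt{\mu L}/\omega$ attains this order.*

*Proof* The letter $C$ denotes positive constants depending only on $d$ and $c$. Note that $M\ge2\beta\sqrt\kappa\ge2\beta$.

*Left inequality.* Fix $R_0\in(1,2]$ such that $\tilde c$ has no zero in $|\zeta|\le R_0$. Let $\lambda=\zeta^{-d}$ be a nonzero eigenvalue, with $\zeta$ chosen so that $|\arg\zeta|\le\pi/d$. By Theorem 1, $R=|\zeta|>1$. If $R>R_0$, then $1-|\lambda|\ge1-1/R_0$, which suffices because $\beta/M\le1$.

Assume $R\le R_0$, and put $h=|1-\zeta|$. For $l\ne0$ we have $|1-\zeta_l|\ge\sin(\pi/d)$. Also $\Phi$ is Lipschitz on $|\zeta|\le R_0$, so $\Phi(\zeta)\le\tau+C(R-1)$. Inequality (10) gives

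$$\beta-\tau L\le C(R-1)\big(L+\|v_0\|^2/h^2\big). \tag{14}$$

To estimate $v_0$, use the identities

$$K(\zeta_l)=\frac{1-\zeta^d}{(1-\zeta_l)^2\,\tilde c(\zeta_l)},\qquad |1-\zeta^d|=h\prod_{l\ne0}|1-\zeta_l| .$$

They show that $|K(\zeta)|\ge1/(Ch)$ and that $|K(\zeta_l)|\le Ch$ for $l\ne0$. Isolating the term $l=0$ in (9), and using $\|Ax\|\le\omega$ and $\|B^Tv_l\|\le L$, we obtain

$$\|B^Tv_0\|\le C(\beta\omega h+Lh^2).$$

There are two bounds for $v_0=Bx$:

$$\|v_0\|^2\le\mu^{-1}\|B^Tv_0\|^2,\qquad \|v_0\|^2=x^*B^Tv_0\le\|B^Tv_0\| .$$

Use the first if $\beta\omega h\ge Lh^2$, and the second otherwise. In both cases $\|v_0\|^2\le CMh^2$. By (14), $R-1\ge(\beta-\tau L)/(CM)$. The left inequality follows, since $1-|\lambda|\ge1-1/R\ge(R-1)/2$.

*Right inequality.* Consider two systems with $m=1$ and $d$ identical blocks:

$$A_j=1,\quad B_j=\sqrt{L/d};\qquad\qquad A_j=\begin{bmatrix}1&\eta\\-\eta&1\end{bmatrix},\quad B_j=\big[\sqrt{\mu/d},\ 0\big],$$

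where $\eta=\sqrt{\omega^2-1}$. Both satisfy (2). They have $B_jA_j^{-1}B_j^T=\sigma/d$, with $\sigma=L$ and $\sigma=\mu/\omega^2$ respectively. The sequences $y_k=\zeta^{-k}$ and $u_k=-A_k^{-1}B_k^Ty_k$ solve the homogeneous recurrence whenever

$$d\beta\,c(\zeta)+\sigma s(\zeta)=0 .$$

Now $1$ is a simple zero of $c$, and $\varepsilon$ is a simple zero of $s$. For small $\sigma/\beta$ the equation therefore has a root within $C\sigma/\beta$ of $1$. For small $\beta/\sigma$ it has a root within $C\beta/\sigma$ of $\varepsilon$. Thus $1-\rho(\mathscr L)\le C\min\{\sigma/\beta,\beta/\sigma\}$, and after enlarging $C$ this holds for all $\beta$. Consequently

$$1-\rho_*(\beta)\le C\min\Big\{\frac{\mu}{\beta\omega^2},\frac\beta L\Big\}\le\frac{2C\beta}M .$$

*Statements (i) and (ii).* The maximum of $\beta/M$ is $1/(2\sqrt\kappa)$, attained at $\beta=\sqrt{\mu L}/\omega$. This proves (ii).

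For (i), the choice $\beta=2\tau_dL$ gives $(\beta-\tau_dL)/M=\tau_d/(1+4\tau_d^2\kappa)$. For the reverse bound, take $A_j=1$, $B_1=\sqrt L$ and $B_2=\dots=B_d=0$. The plain rule then gives

$$y_{d+1}=\frac{\beta-(d-1)L}{\beta+L}\,y_1, \tag{15}$$

so $\rho_*(\beta)\ge1$ for $\beta\le L/2$. For $\beta>L/2$ we have $\beta/M\le2/\kappa$, and (13) applies. ∎

The threshold does not depend on the linearity of the blocks.

**Theorem 5** *In (1) and (5), replace each map $u\mapsto A_ju$ by a continuous map $F_j:\mathbb R^{n_j}\to\mathbb R^{n_j}$ satisfying*

$$(F_j(u)-F_j(u'))^T(u-u')\ge(u-u')^TH_j(u-u'),$$

*with $H_j$ symmetric positive definite. Suppose that the system has a solution and that $BH^{-1}B^T\preceq LI$. If $c$ is strongly stable and $\beta>\tau L$, then the iterates converge to the solution from all starting values.*

*Proof* Each step is an equation for a continuous strongly monotone map, and so has a unique solution. After subtracting the solution of the system and scaling, we may assume $b=0$, $F_j(0)=0$ and $H=I$. With $w_k=B_ku_k$, the first row of (5) gives $w_k^Ty_k\le-\|u_k\|^2$.

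Let $G_j$ be the Taylor coefficients of $G$, which decay geometrically, and put $S_k=w_1+\dots+w_k$. Solving the second row by generating functions and using (7) gives

$$\beta y_k=a(S_k+S_{k-1})+\sum_{j=1}^kG_{k-j}w_j+q+q_k . \tag{16}$$

Here $q+q_k$ is the $k$th Taylor coefficient of $\Pi/c$, for a vector polynomial $\Pi$ determined by the starting values. The vector $q$ is constant and $q_k$ decays geometrically.

Fix $N$, and put $E_N=\sum_{k=1}^N\|u_k\|^2$. Let $X(\zeta)$ be the vector whose $j$th block is the sum of $u_k\zeta^k$ over $1\le k\le N$ with $k\equiv j\pmod d$. Multiply (16) by $w_k^T$, sum over $k\le N$, and apply Parseval's identity:

$$-\beta E_N\ge a\|S_N\|^2+q^TS_N+\sum_{k=1}^Nq_k^Tw_k+\int\operatorname{Re}G\,\|BX\|^2 .$$

The integral is over the unit circle with normalized measure. Since $\|X(\varepsilon\zeta)\|=\|X(\zeta)\|$,

$$\int\operatorname{Re}G\,\|BX\|^2\ge-L\int(-\operatorname{Re}G)_+\|X\|^2=-L\int\Phi\,\|X\|^2\ge-\tau LE_N .$$

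Therefore

$$(\beta-\tau L)E_N\le\frac{\|q\|^2}{4a}+\Big(LE_N\sum_{k\ge1}\|q_k\|^2\Big)^{1/2}.$$

Thus $E_N$ is bounded, so $u_k\to0$ and $w_k\to0$. By (16), $y_k-y_{k-1}\to0$. Also $B_k^Ty_k=-F_k(u_k)\to0$. Together these give $B_j^Ty_k\to0$ for each fixed $j$, and hence $y_k\to0$ because $B$ has full row rank. ∎

## 4 A worked example

In three directions, one system of order five with symmetric $A$ attains the threshold.

**Example 1** Let $A=I_3$ and

$$B_j=\sqrt{2/3}\,\big(\cos(2\pi j/3),\ \sin(2\pi j/3)\big)^T,\qquad j=1,2,3 .$$

Then $BB^T=I_2$, so we may take $\mu=L=\omega=1$. Also $B^TB=I-\frac13\mathbf 1\mathbf 1^T$, where $\mathbf 1=(1,1,1)^T$.

For $x=\mathbf 1/\sqrt3$, equation (9) reduces to $3\beta+K(\zeta_1)+K(\zeta_2)=0$. For the plain rule, $K(\zeta)=3/(1-\zeta)-2-\zeta$. With $t=1/\zeta$ and $3\beta=2\alpha$, the equation becomes

$$(2\alpha+2)t^3+2\alpha t^2+(2\alpha-3)t+1=0 .$$

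The left side equals $2-2\alpha$ at $t=-1$. For every $0<\alpha<1$ it therefore has a root $t<-1$, and (4) has the eigenvalue $t^3<-1$. For $\alpha=1$, the homogeneous recurrence has the periodic solution

$$u_k=(-1)^k,\qquad y_k=3(-1)^kB_{k+1},$$

as one checks from $B_1+B_2+B_3=0$ and $B_k^TB_{k+1}=-1/3$. So (4) converges on this system exactly when $\alpha>1$. The delayed rule converges on it for every $\beta>0$.

A Fourier analysis with one pressure unknown per mode cannot detect this threshold. For the plain rule with $d=3$ we have $G(\zeta)=-\frac12-\zeta$. If $|\zeta|\le1$, equation (9) with $w_j=B_jx_j$ gives

$$\beta\le\frac12\sum_j\|w_j\|^2+\operatorname{Re}\Big(\zeta\sum_jw_{j+1}^*w_j\Big)\le\frac12\Big(\sum_j\|w_j\|\Big)^2\le\frac12\sum_j\|B_j\|^2 .$$

For $m=1$, with real or complex data, the last expression is at most $L/2$. Together with (15), this shows that the single-mode threshold is $\alpha=3L/4$.

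Finally, consider a conforming finite element discretization of the three-dimensional Oseen problem on a bounded domain. Assume viscosity $\nu$, no-slip boundary conditions, and a bounded wind $\mathbf w$, with convection in skew-symmetric form. Use an $L^2$-orthonormal basis of the mean-zero pressures, which amounts to replacing $\beta I$ by $\beta$ times the pressure mass matrix. Let $\gamma_0>0$ be a lower bound for the discrete inf-sup constant, and let $C_P$ be the Poincaré constant. Since $\|\operatorname{div}u\|_{L^2}\le\|\nabla u\|_{L^2}$ for no-slip fields, (2) holds with

$$L=1/\nu,\qquad\mu=\gamma_0^2/\nu,\qquad\omega=1+C_P\|\mathbf w\|_\infty/\nu .$$

Hence (4) converges on every such mesh when $\alpha\nu>1$, and the bounds of Theorem 4 depend on the mesh only through $\gamma_0$. For a fixed nonzero wind and small $\nu$, the parameters of Theorem 4 guarantee a gap $1-\rho$ of order at least $\nu^2$ for the plain rule and at least $\nu$ for the delayed rule.

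## 5 Conclusions

The dimensional iteration of [3] extends to three directions, where its exact worst-case convergence condition is $\alpha>\lambda_{\max}(BH^{-1}B^T)$. For the recurrence (5) with any number of blocks, formula (8) gives the threshold of every strongly stable pressure rule. The delayed rule has threshold zero and uses the same subproblems. It improves the best worst-case spectral gap from order $\kappa^{-1}$ to order $\kappa^{-1/2}$.

These rates are asymptotic, and sharpness refers to the algebraic classes of systems considered here. We have not determined whether a particular flow discretization attains the threshold.
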